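# Quantized Epoch Langevin Dynamics for Distributed Learning with Optimal Broadcast Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

When stochastic gradient descent (SGD) runs on a parameter server, the server must tell the workers where to evaluate each gradient. Quantized Epoch-SGD (QESGD) does this with a logarithmic number of bits per coordinate in every iteration. We determine, up to absolute constants, how many bits the task requires in high dimension. For a strongly convex problem with condition number $\kappa$, on which SGD needs order $N=G^2/(\mu\epsilon)$ gradients, the answer is

$$\Theta\Big(d\sqrt\kappa\,\ln\big(1+\sqrt{N/\kappa}\big)\Big)$$

bits over the whole run. Without smoothness this is $\Theta(d\sqrt N)$. The upper bound is attained by a new method, Quantized Epoch Langevin Dynamics (QELD), which uses only $O(N)$ stochastic gradients. The lower bound holds for every randomized method and every code, provided that the broadcast determines the query points.

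## 1 Introduction

We consider the learning problem

$$\min_{w\in\mathbb R^d}F(w):=\mathbb E_\xi f(w,\xi),\tag{1}$$

where $\xi$ is a random training instance and $F$ is $\mu$-strongly convex. With stochastic gradients of size $G$, Epoch-SGD reaches expected error $\epsilon$ after $O(N)$ gradients, where $N=G^2/(\mu\epsilon)$. This order is optimal (Hazan and Kale, 2014). On a parameter server, each gradient is computed by a worker at a point announced by the server. We study the total length of these announcements.

Zhao, Gao and Li (2019) proposed QESGD, which quantizes the displacement of the parameter within an epoch. For $L$-smooth losses and $\kappa=L/\mu$, their main theorem gives a contraction over an epoch of $K$ iterations when each iteration broadcasts $\frac12\log_2(\kappa dK)$ bits per coordinate. If the epoch lengths grow geometrically, it yields $O(dN\log(\kappa dN))$ bits in total.

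Later work reduced this cost for smooth problems. Accelerated methods with compression in both directions send $d\sqrt\kappa$ coordinates, up to logarithmic factors (Tyurin and Richtárik, 2023). For nonsmooth convex problems, the guarantees for server-side error feedback lose in iterations what they gain in message length (Sokolov and Richtárik, 2024; Islamov et al., 2025). Thus, to our knowledge, the best available bound in high dimension is the smaller of $O(dN)$ and $\tilde O(d\sqrt\kappa)$.

Two other approaches reduce the number of rounds. Smoothing gives $\tilde O((dN)^{1/3})$ rounds (Carmon et al., 2023), which helps only when $d<N^2$. Communication sliding uses $O(\sqrt N)$ rounds of real-valued messages, but every worker must run its own inner optimization (Lan et al., 2020).

Known lower bounds do not settle the question. General bit bounds grow only logarithmically in $1/\epsilon$ (Tsitsiklis and Luo, 1987; Korhonen and Alistarh, 2021). Other bounds concern the messages sent by the workers (Mayekar and Tyagi, 2020), or restricted algorithms with prescribed compressors (Islamov et al., 2025).

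We propose Quantized Epoch Langevin Dynamics (QELD) and prove that its broadcast cost is optimal. Let

$$\Phi(\kappa,N)=\sqrt\kappa\,\ln\big(1+\sqrt{N/\kappa}\big),\qquad \Phi(\infty,N)=\sqrt N .$$

QELD reaches error $\epsilon$ with $O(N)$ gradients and $O(d\,\Phi(\kappa,N))$ expected bits whenever $d\ge\sqrt{\min\{\kappa,N\}}$ (Corollary 7). No logarithmic factor is hidden. When $\kappa\ge N^2$, this improves the bounds above by a factor of order $\sqrt N$. In high dimension, $\Omega(d\,\Phi(\kappa,N))$ bits are also necessary, even with exact gradients (Theorem 9). As in QESGD, the workers take no local steps and their messages to the server are not counted.

## 2 Preliminary

Let $w^*$ minimize $F$, and write $\Delta(w)=F(w)-F(w^*)$. The letters $c,C$ denote positive absolute constants. All machines share a random seed. A stochastic gradient is a measurable function $g(w,\xi)$, evaluated with a fresh independent $\xi$, such that $\mathbb E_\xi g(w,\xi)\in\partial F(w)$.

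**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex.

**Assumption 2.** For all $w$, $\ \mathbb E_\xi\|g(w,\xi)\|^2\le G^2+M\Delta(w)$.

Zhao et al. take $M=0$, which is incompatible with strong convexity on all of $\mathbb R^d$. Convex $L$-smooth losses satisfy Assumption 2 automatically, with $G^2=2\mathbb E\|g(w^*,\xi)\|^2$ and $M=4L$.

We call a problem *standard* if both assumptions hold with $M=4\mu$, and $\Delta(0)\le G^2/\mu$. The main example is a regularized Lipschitz loss $F=F_0+\frac\mu2\|\cdot\|^2$, where $F_0$ is convex and its stochastic gradients have second moment at most $G_0^2=G^2/8$. Indeed, in this case $\|w^*\|\le G_0/\mu$, $\Delta(0)\le G_0^2/(2\mu)$, and

$$\mathbb E\|g(w,\xi)\|^2\le(2G_0+\mu\|w-w^*\|)^2\le G^2+4\mu\Delta(w).$$

### 2.1 Quantization

We need a quantizer whose error is exactly Gaussian. Its existence follows from channel simulation (Harsha et al., 2010; Li and El Gamal, 2018). We give a direct construction that takes $O(d)$ operations per transmitted bit.

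**Lemma 1.** Let $\delta>0$ be public. For every $a\in\mathbb R^d$, the server can broadcast a vector $Q_\delta(a)\sim\mathcal N(a,\delta^2I)$ using at most $C(1+\|a\|^2/\delta^2)$ bits in expectation.

*Proof.* By scaling, take $\delta=1$. Write $a=\|a\|v$ with $\|v\|=1$. The server privately draws $t\sim\mathcal N(\|a\|,1)$ and sets

$$n=1+|\lfloor t\rfloor|+\lceil\|a\|\rceil,\qquad j=\lfloor nt\rfloor .$$

Then $|j|\le n^2$, and the possible cells $[j/n,(j+1)/n)$ partition $\mathbb R$. Given its cell, $nt$ has a density on $[j,j+1)$ whose logarithm is 1-Lipschitz. This density is therefore at most $e$.

The server scans a shared sequence of standard Gaussian vectors and accepts $n^2$ of them, $\zeta_1,\dots,\zeta_{n^2}$. Put $S_i=\sum_{l\le i}\langle\zeta_l,v\rangle$. For $i<n^2$, it uses rejection sampling to make $S_i$ uniform on $[ij/n^2,ij/n^2+1)$. For $i=n^2$, it gives $S_i$ the law of $nt$ conditional on the cell. Each required increment is supported in $[-2,2]$ and has density at most $e$. So each trial succeeds with probability at least $c$.

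The server sends $n$ in unary, followed by one bit per trial. The expected length is $O(\mathbb En^2)=O(1+\|a\|^2)$. Everyone computes $Q_1(a)=\frac1n\sum_i\zeta_i$.

The component of $Q_1(a)$ along $v$ has the law of $t$. The decisions depend on the shared vectors only through their components along $v$. Hence the orthogonal component is an independent standard Gaussian. ∎

### 2.2 Entropy and Transport

We write $h$ for differential entropy, $\mathrm{KL}(X\|P)$ for the relative entropy of the law of $X$, and $\mathcal N$ for the standard Gaussian law on $\mathbb R^d$. Let $V:\mathbb R^d\to\mathbb R$ be 1-strongly convex with minimum $V(0)=0$. Define

$$\pi\propto e^{-V},\qquad U(x,p,r)=V(x)+\tfrac12\|p\|^2+\tfrac12\|r\|^2,\qquad \Pi=\pi\otimes\mathcal N\otimes\mathcal N\propto e^{-U}.$$

**Lemma 2.** Let $x,p\in\mathbb R^d$ and $X\in\mathbb R^{3d}$ be random vectors with finite second moments, and let $\zeta\sim\mathcal N$ be independent of $p$. Then:

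- (a) $\mathbb EV(x)\le2\,\mathrm{KL}(x\|\pi)+2d$ and $\mathbb EU(X)\le2\,\mathrm{KL}(X\|\Pi)+3d$.
- (b) $\mathbb E\|p\|^2\le4\,\mathrm{KL}(p\|\mathcal N)+2d\ln2$ and $\|\mathbb Ep\|^2\le2\,\mathrm{KL}(p\|\mathcal N)$.
- (c) $\frac12\mathbb E\,p^\top Ap\ge\ln\det A-d\ln2-2\,\mathrm{KL}(p\|\mathcal N)$ for every fixed $A\succeq0$.
- (d) $\mathrm{KL}(\sqrt{1-\alpha}\,p+\sqrt\alpha\,\zeta\,\|\,\mathcal N)\le(1-\alpha)\,\mathrm{KL}(p\|\mathcal N)$ for $\alpha\in[0,1]$.

*Proof.* We use the variational inequality $\mathbb E\varphi(X)\le\mathrm{KL}(X\|P)+\ln\mathbb E_Pe^\varphi$.

Since $V(x)/2\ge V(x/2)$, we have $\mathbb E_\pi e^{V/2}\le2^d$. Also $\mathbb E_{\mathcal N}e^{\|p\|^2/4}=2^{d/2}$. The choices $\varphi=V/2$, $U/2$, $\|\cdot\|^2/4$ and $\langle\mathbb Ep,\cdot\rangle$ give (a) and (b).

For (c), take $\varphi(p)=-p^\top Ap/4$. Its Gaussian exponential moment is $\det(I+A/2)^{-1/2}$, and $\det(I+A/2)\ge2^{-d}\det A$.

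Part (d) is the Shannon–Stam inequality $h(\sqrt{1-\alpha}\,p+\sqrt\alpha\,\zeta)\ge(1-\alpha)h(p)+\alpha h(\zeta)$ (Stam, 1959), together with the corresponding identity for second moments. ∎

**Lemma 3.** Let $x$ have finite second moment, and let $x^+=x+\zeta/\gamma$, where $\gamma>0$ and $\zeta\sim\mathcal N$ is independent of $x$. There is a smooth deterministic map $T:\mathbb R^d\to\mathbb R^d$ with symmetric Jacobian such that

$$0\preceq\nabla T\preceq\gamma I,\qquad \mathbb EV(T(x))\le\mathbb E_\pi V,\qquad \mathbb E\ln\det\nabla T(x)\ge h(\pi)-h(x^+).$$

*Proof.* We use Caffarelli's contraction theorem (Caffarelli, 2000; see also Chewi and Pooladian, 2023). It states that if smooth densities $e^{-V_1},e^{-V_2}$ with finite second moments satisfy $\nabla^2V_1\preceq\gamma^2I$ and $\nabla^2V_2\succeq I$, then a $\gamma$-Lipschitz gradient of a convex function transports the first to the second. By mollification and the Arzelà–Ascoli theorem, it extends to any finite 1-strongly convex $V_2$.

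The density $e^{-V_1}$ of $x^+$ satisfies

$$\nabla^2V_1(y)=\gamma^2I-\gamma^4\operatorname{Cov}(x\mid x^+=y)\preceq\gamma^2I .$$

Let $S$ be the resulting map from the law of $x^+$ to $\pi$. The change-of-variables equation $e^{-V_1}=\pi(S)\det\nabla S$ holds almost everywhere (McCann, 1997). Hence $\mathbb E\ln\det\nabla S(x^+)=h(\pi)-h(x^+)$.

Set $T(y)=\mathbb E\,S(y+\zeta/\gamma)$. The Jacobian bound is inherited from $S$. The other two claims follow from Jensen's inequality, since $V$ is convex and $\ln\det$ is concave. ∎

### 2.3 Epoch SGD and Motivation

Epoch-SGD halves its target error $\epsilon_t$ after each epoch. We keep this schedule but, as in simulated annealing (Kalai and Vempala, 2006), measure progress against the distribution

$$\pi_t(w)\propto\exp(-dF(w)/\epsilon_t).$$

Quantization error can then serve as the noise of a Langevin sampler, as in Hegazy et al. (2024).

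The following intuition guides the design. By Lemma 1, a noisier message is cheaper. Strong noise in the velocity must be balanced by strong friction, which would normally slow the method down. We therefore split the velocity into two parts, both driven by the gradient. One part receives most of the noise and friction, while the other accumulates momentum over the epoch. Only their sum is broadcast. A similar separation appears in momentum-conserving thermostats (Español and Warren, 1995).

## 3 QELD

Let $\epsilon_t=2^{-t}\epsilon_0$. For each epoch, choose $\gamma_t>0$ such that $\gamma_t^2$ is an integer and

$$\gamma_t^2\ge\max\{1,\ G^2/(\mu\epsilon_t),\ M/\mu\}.\tag{2}$$

Omitting the index $t$ on the other parameters, set

$$\rho=\sqrt{\frac{\epsilon_t}{\mu d}},\qquad \eta=\frac1{25000\gamma^2},\qquad K=\frac{2000}\eta,$$

$$\alpha=1-(1-\eta)^2,\qquad \beta=1-(1-\eta\gamma)^2,\qquad \delta^2=\alpha+\beta .$$

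Then $\alpha\ge\eta$ and $\beta\ge\eta\gamma$. Let $\omega_k\propto(K+1-k)^2$ be probabilities on $\{1,\dots,K\}$. We have not optimized the constants.

> **Algorithm 1: QELD**
>
> Draw $w_0\sim\mathcal N(0,(\rho_0/\gamma_0)^2I)$ from the shared seed. For $t=0,1,\dots$:
>
> 1. Set $u_0=w_t$ and draw a shared $z_1\sim\mathcal N(0,2I)$. The server privately draws $p_1\sim\mathcal N(z_1/2,I/2)$.
> 2. For $k=1,\dots,K$:
>    - All machines draw a shared $s_k\sim\mathrm{Exp}(1)$ and set $u_k=u_{k-1}+\rho\eta s_kz_k$.
>    - A worker sends $g_k=g(u_k,\xi_k)/(\mu\rho)$ to the server.
>    - The server sets $r_k=z_k-p_k$ and $a_k=-\eta(p_k+\gamma r_k+2g_k)$. It broadcasts $\hat a_k=Q_\delta(a_k)$.
>    - All machines set $z_{k+1}=z_k+\hat a_k$.
>    - The server privately draws $\zeta_k\sim\mathcal N$ and sets
>      $$p_{k+1}=(1-\eta)p_k-\eta g_k+\frac{\alpha}{\delta^2}(\hat a_k-a_k)+\frac{\sqrt{\alpha\beta}}\delta\,\zeta_k .$$
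> 3. Draw shared $J\sim\omega$ and $\zeta\sim\mathcal N$. Set $w_{t+1}=u_J+(\rho/\gamma)\zeta$.

The vectors $\hat a_k$ are the only broadcasts. In particular, no full-precision parameter is sent between epochs. The data may be split among the workers in any way, and each gradient may come from a different worker.

## 4 Convergence analysis

Fix an epoch, and put

$$x_k=\frac{u_k-w^*}\rho,\qquad x^+=\frac{w_{t+1}-w^*}\rho,\qquad V(x)=\frac d{\epsilon_t}\Delta(w^*+\rho x).$$

Then $V$ is as in Section 2.2, and $\pi_t$ becomes $\pi$. The vector $g_k$ is a stochastic gradient of $V$ at $x_k$. By (2),

$$\mathbb E[\|g_k\|^2\mid x_k]\le\gamma^2(d+V(x_k)).\tag{3}$$

By Lemma 1 and a covariance computation, the epoch takes the form

$$\begin{aligned}
x_k&=x_{k-1}+\eta s_k(p_k+r_k),\\
p_{k+1}&=(1-\eta)p_k+\sqrt\alpha\,\zeta_k'-\eta g_k,\\
r_{k+1}&=(1-\eta\gamma)r_k+\sqrt\beta\,\zeta_k''-\eta g_k .
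\end{aligned}\tag{4}$$

Here $\zeta_k',\zeta_k''$ are independent standard Gaussians, independent of the past and of $\xi_k$. Also, $p_1,r_1$ are independent standard Gaussians, independent of $x_0$. For the analysis we define $x_{K+1}$ and $g_{K+1}$ in the same way as the earlier terms.

Convexity and Assumption 2 imply $\Delta(w)\le G\|w-w^*\|+M\|w-w^*\|^2$. By induction, all iterates and gradients have finite second moments. Each $w_t$ contains an independent Gaussian summand, so it has finite entropy.

For $s\sim\mathrm{Exp}(1)$ and a locally Lipschitz $\psi$ whose derivative grows at most polynomially, integration by parts gives

$$\mathbb E\psi(s)-\psi(0)=\mathbb E\psi'(s).\tag{5}$$

This use of exponential step lengths is taken from Zhang and Cutkosky (2024).

Write $X_k=(x_k,p_k,r_k)$ and

$$H_0=\mathrm{KL}(x_0\|\pi),\qquad H^+=\mathrm{KL}(x^+\|\pi),\qquad \mathcal E=d+\max_{1\le k\le K+1}\mathbb EU(X_k).$$

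Let $I_k$ be the expected relative entropy, with respect to $\mathcal N$, of the law of $p_k$ given $(x_k,r_k)$. Define $I_k'$ in the same way for $r_k$ given $(x_k,p_k)$. We first show that these quantities are small on average.

**Lemma 4.** $\ \mathcal E\le4H_0+8d\ $ and $\ \eta\sum_{k=1}^K(I_k+\gamma I_k')\le4(H_0+d)$.

*Proof.* By (3) and the definition of $\mathcal E$,

$$\mathbb E\|g_k\|^2\le\gamma^2\mathcal E,\qquad \mathbb E\|z_k\|^2\le4\mathcal E,\qquad \mathbb E\|p_k+\gamma r_k\|^2\le4\gamma^2\mathcal E.\tag{6}$$

Thus $P_k:=\mathbb E\langle g_k,z_k\rangle\le2\gamma\mathcal E$. Up to an additive constant, the relative entropy of a state $X$ with respect to $\Pi$ is $\mathbb EU(X)-h(X)$. We follow it through the three parts of an iteration.

*Position update.* Given $s_k$, the map $(x_{k-1},p_k,r_k)\mapsto X_k$ is a volume-preserving bijection. Since $s_k$ is independent of the input, the entropy does not decrease. Apply (5) to $\psi(s)=V(x_{k-1}+\eta sz_k)$. Wherever this convex function is differentiable, every subgradient of $V$ gives its derivative. Hence $\mathbb EU$ changes by $\eta P_k$.

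*Friction and noise.* Replace $p_k,r_k$ by

$$\tilde p=(1-\eta)p_k+\sqrt\alpha\,\zeta_k',\qquad \tilde r=(1-\eta\gamma)r_k+\sqrt\beta\,\zeta_k''.$$

By the chain rule and Lemma 2(d), neither replacement increases the relative entropy. Replacing $p_k$ first lowers it by at least $\alpha I_k$. Replacing $r_k$ first lowers it by at least $\beta I_k'$. Both orders give the same state, so the total decrease is at least $\frac\eta2(I_k+\gamma I_k')$.

*Gradient update.* Subtract $\eta g_k$ from both $\tilde p$ and $\tilde r$. Given $\xi_k$, this is a volume-preserving bijection, and $\xi_k$ is independent of $(x_k,\tilde p,\tilde r)$. So the entropy does not decrease. By (6), $\mathbb EU$ changes by

$$-\eta P_k+\eta^2\,\mathbb E\langle g_k,\ g_k+p_k+\gamma r_k\rangle\le-\eta P_k+3\eta^2\gamma^2\mathcal E .$$

The terms $\eta P_k$ cancel within each complete iteration. For $1\le n\le K+1$ we obtain

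$$\mathrm{KL}(X_n\|\Pi)+\frac\eta2\sum_{k<n}(I_k+\gamma I_k')\le H_0+(2\eta\gamma+3K\eta^2\gamma^2)\mathcal E\le H_0+\frac{\mathcal E}4 .$$

Lemma 2(a) now gives $\mathcal E\le4d+2H_0+\mathcal E/2$, which is the first claim. Taking $n=K+1$ gives the second. ∎

Next we turn control of the momenta into control of the position. We pair the momentum with a transport displacement, an idea used by Lu (2026) for continuous-time kinetic Langevin dynamics. In our setting the second momentum creates a cross term, which the Jacobian bound of Lemma 3 controls.

**Lemma 5.** $\ H^+\le H_0/6+12d$.

*Proof.* Let $T$ be the map of Lemma 3 for $x_J$. Put

$$y_k=x_k-T(x_k),\qquad \chi_k=\mathbb E\langle p_{k+1},y_k\rangle .$$

Then $\chi_0=0$. For $k\ge1$, equations (4) and (5) give, respectively,

$$\chi_k=\mathbb E\langle p_k,y_k\rangle-\eta\,\mathbb E\langle p_k+g_k,y_k\rangle,$$

$$\mathbb E\langle p_k,y_k\rangle=\chi_{k-1}+\eta\,\mathbb E\,p_k^\top(I-\nabla T(x_k))(p_k+r_k).$$

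Below, $x,p,r,g,y$ denote the variables at the random index $J$, and $A=\nabla T(x)$. Combine the two identities, multiply by $\omega_k/\eta$, and sum by parts with $\omega_{K+1}=0$:

$$\mathbb E\langle g+p,y\rangle+\mathbb E\,p^\top(A-I)(p+r)=\frac1\eta\sum_{k=1}^K(\omega_{k+1}-\omega_k)\chi_k.\tag{7}$$

The weights satisfy $\omega_k\le3/K$ and $(\omega_k-\omega_{k+1})^2/\omega_k\le12/K^3$. Also $\mathbb E\|p_{k+1}\|^2\le2\mathcal E$. By Cauchy–Schwarz, the right side of (7) is at most

$$\frac{\sqrt{24\,\mathcal E\,\mathbb E\|y\|^2}}{\eta K}\le\frac14\mathbb E\|y\|^2+\frac{24\mathcal E}{(\eta K)^2}.$$

For the first term on the left, strong convexity gives $\mathbb E\langle g,y\rangle\ge\mathbb E[V(x)-V(T(x))+\frac12\|y\|^2]$. Hence

$$\mathbb E\langle g+p,y\rangle\ge\mathbb EV(x)-\mathbb E_\pi V+\tfrac14\mathbb E\|y\|^2-\mathbb E\|p\|^2 .$$

For the second term, let $\bar I=\sum_k\omega_kI_k$, $\bar I'=\sum_k\omega_kI_k'$ and $m=\mathbb E[r\mid J,x,p]$. We may replace $r$ by $m$ in (7), and Lemma 2(b) gives $\mathbb E\|m\|^2\le2\bar I'$. Since $0\preceq A\preceq\gamma I$ and $\gamma\ge1$,

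$$p^\top(A-I)(p+m)\ge\tfrac12p^\top Ap-\tfrac32\|p\|^2-\gamma\|m\|^2 .$$

Applying Lemma 2(b,c) conditionally on $(J,x,r)$, and then Lemma 3, gives

$$\mathbb E\|p\|^2\le4\bar I+2d\ln2,\qquad \tfrac12\mathbb E\,p^\top Ap\ge h(\pi)-h(x^+)-d\ln2-2\bar I .$$

We substitute these bounds into (7) and use $H^+=\mathbb EV(x^+)-\mathbb E_\pi V+h(\pi)-h(x^+)$. This yields

$$\begin{aligned}
H^+-\big(\mathbb EV(x^+)-\mathbb EV(x)\big)&\le12(\bar I+\gamma\bar I')+\frac{24\mathcal E}{(\eta K)^2}+6d\ln2\\
&\le0.073(H_0+d)+4.16d .
\end{aligned}\tag{8}$$

The last step uses Lemma 4, $\omega_k\le3/K$ and $\eta K=2000$.

Finally, $x^+=x+\zeta/\gamma$. The subgradient inequality at $x^+$, together with the bound (3) at that point, gives

$$\mathbb EV(x^+)-\mathbb EV(x)\le\sqrt{d\,(d+\mathbb EV(x^+))}\le d+\frac{d+\mathbb EV(x^+)}4.\tag{9}$$

By Lemma 2(a), this is at most $H^+/2+1.75d$. Together with (8), it proves the lemma. ∎

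**Theorem 6.** Suppose that Assumptions 1 and 2 hold, and let $D_t=\mathrm{KL}(w_t\|\pi_t)/d$. Then Algorithm 1 satisfies

$$D_{t+1}\le\tfrac12D_t+38,\qquad \mathbb E[F(w_t)-F(w^*)]\le2(D_t+1)\epsilon_t .$$

Epoch $t$ has $O(\gamma_t^2)$ iterations, and its expected total broadcast is

$$O\big(\gamma_t^2+(1+D_t)\,d\,\gamma_t\big)\ \text{bits}.$$

If $\Delta(0)\le\epsilon_0$, then $D_0\le3+\ln\gamma_0$.

*Proof.* The error bound is Lemma 2(a).

In the coordinates of epoch $t$, we have $\pi_{t+1}\propto e^{-2V}$. Since $\int e^{-2V}\le\int e^{-V}$, Lemmas 2(a) and 5 give

$$dD_{t+1}\le H^++\mathbb EV(x^+)\le3H^++2d\le H_0/2+38d .$$

By (6), $\mathbb E\|a_k\|^2\le16\eta^2\gamma^2\mathcal E$. Since $\delta^2\ge\eta\gamma$, Lemma 1 bounds the expected broadcast by $C(K+16K\eta\gamma\mathcal E)$. Lemma 4 gives the stated cost.

In epoch 0, we have $x_0=a+\zeta/\gamma_0$, where $a=-w^*/\rho_0$ and $V(a)\le d$. The argument for (9) gives $\mathbb EV(x_0)\le3d$. Also $\int e^{-V}\le\int e^{-\|x\|^2/2}$ and $h(x_0)=h(\mathcal N)-d\ln\gamma_0$. Hence $H_0\le3d+d\ln\gamma_0$. ∎

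So an epoch of $K$ iterations with $D_t=O(1)$ broadcasts $O(K+d\sqrt K)$ bits, where QESGD broadcasts order $dK\log(\kappa dK)$. We now choose the parameters.

**Corollary 7.** Consider a standard problem in which $F$ is $L$-smooth, where $L=\infty$ is allowed. Let $\kappa=L/\mu$, $N=G^2/(\mu\epsilon)\ge1$ and $\nu=\min\{\kappa,N\}$. Then QELD gives every machine a point $w$ with $\mathbb E\Delta(w)\le\epsilon$, using $O(N)$ stochastic gradients and

$$O\big((d+\sqrt\nu)\,\Phi(\kappa,N)\big)$$

expected broadcast bits.

*Proof.* Take $\epsilon_0=G^2/\mu$. While $2^t\le\kappa$, take $\gamma_t^2=4\cdot2^t$, which satisfies (2).

When $2^t>\kappa$, replace each gradient by the average of $b_t=\lceil2^t/\kappa\rceil$ independent gradients at the same point. Since $\|\nabla F\|^2\le2L\Delta$, the average has second moment at most $G^2/b_t+(4\mu+2L)\Delta$. So $\gamma_t^2=\lceil6\kappa\rceil$ satisfies (2) for this oracle.

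Theorem 6 gives $D_0\le4$, and hence $D_t\le76$ for all $t$. Thus $\mathbb E\Delta(w_t)\le154\epsilon_t$, and $t^*=\lceil\log_2(154N)\rceil$ epochs suffice. Epoch $t$ uses $O(2^t)$ gradients, for a total of $O(N)$. For $t<t^*$ we have $\gamma_t=O(\sqrt\nu)$, and

$$\sum_{t<t^*}\gamma_t\le C\sum_{t<t^*}\sqrt{\min\{2^t,\kappa\}}=O\big(\sqrt\nu\,(1+\ln(N/\nu))\big).$$

The expression $\sqrt\nu\,(1+\ln(N/\nu))$ is within constant factors of $\Phi(\kappa,N)$. Summing the costs in Theorem 6 finishes the proof. ∎

## 5 Lower bound

A *broadcast method with $n$ queries* works as follows. At step $i=1,\dots,n$, the server sends a binary string, possibly empty, that depends on the seed and on all earlier replies. The query $u_i$ is a function of the seed and the strings sent so far. The server then receives $F(u_i)$ and $\nabla F(u_i)$ exactly. At the end it outputs a point, which it need not broadcast.

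All these functions are arbitrary measurable functions, and private randomness can be included in the seed. QELD with exact gradients is such a method. The notation of this section is independent of Section 4.

We start with a deterministic lemma.

**Lemma 8.** Let $A$ be a strictly lower triangular matrix with $\|A\|\le1$. For every vector $x$, every $\tau\in(0,1)$ and every integer $\ell\ge1$,

$$(1+\tau^2)\|x\|^2-2\tau x^\top Ax-2x_1+1\ge(1-\tau^2)\big(\tau^\ell-x^\top A^\ell e_1\big)^2 .\tag{10}$$

Moreover, $\|A^\ell e_1\|^2\le\|A\|_F^{2\ell}/\ell!$.

*Proof.* On square-summable sequences of vectors, define the standard isometric dilation

$$S(v_0,v_1,\dots)=\big(Av_0,\ (I-A^\top A)^{1/2}v_0,\ v_1,\dots\big).$$

Identify a vector $x$ with $(x,0,\dots)$. The first row of $A$ is zero, so $S^*e_1=0$. Therefore the vectors $S^ke_1$ are orthonormal, and the left side of (10) equals $\|(I-\tau S)x-e_1\|^2$.

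Put $c_k=\langle x,S^ke_1\rangle=x^\top A^ke_1$. By Bessel's inequality, this squared norm is at least

$$(c_0-1)^2+\sum_{k=1}^\ell(c_k-\tau c_{k-1})^2 .$$

Inequality (10) follows by applying Cauchy–Schwarz to

$$c_\ell-\tau^\ell=\tau^\ell(c_0-1)+\sum_{k=1}^\ell\tau^{\ell-k}(c_k-\tau c_{k-1}).$$

Let $a_i$ be the squared norm of row $i$ of $A$. Then $(A^ke_1)_i^2\le a_i\sum_{l<i}(A^{k-1}e_1)_l^2$. Induction gives

$$\|A^\ell e_1\|^2\le\sum_{i_1<\dots<i_\ell}a_{i_1}\cdots a_{i_\ell}\le\frac{\|A\|_F^{2\ell}}{\ell!}.\qquad∎$$

**Theorem 9.** There are absolute constants $c,C>0$ with the following property. Let $\kappa=L/\mu\in[C,\infty]$, $N=G^2/(\mu\epsilon)\ge C$, $n\ge1$ and $d\ge C(n^2+nN^2)$. Suppose that, on every standard $L$-smooth problem, a broadcast method with $n$ queries has expected error at most $\epsilon$ and sends at most $B$ bits in expectation. Then

$$B\ge c\,d\,\Phi(\kappa,N).$$

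*Proof.* Let $\nu=\min\{\kappa,N\}$ and set

$$m=\lfloor\sqrt\nu/1600\rfloor,\qquad j=1+\lfloor\log_{16}(N/\nu)\rfloor,\qquad \theta=16^{-j-1},$$

$$\tau=1-\frac1m,\qquad \lambda=\frac1{4m^2}.$$

Then $9600m^2/\theta\le N$ and $jm\ge c\,\Phi(\kappa,N)$. We may assume that $m$ exceeds any fixed absolute constant.

*Step 1: a random quadratic.* Let $W$ be a symmetric $d\times d$ matrix with independent centered Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it. Put

$$H=(1+\tau^2)I-\tau W,\qquad P(x)=x^\top Hx-2x_1+1 .$$

We have $\Pr(\|W\|>2+s)\le2e^{-ds^2/4}$ (Davidson and Szarek, 2001). Taking $s=2\lambda$ shows that $2\lambda I\preceq H\preceq5I$ with probability at least $0.95$.

There is an orthonormal basis, starting with $e_1$, in which $W$ is tridiagonal. Its diagonal entries are $a_k\sim\mathcal N(0,2/d)$, and its off-diagonal entries are $b_k\sim\chi_{d-k}/\sqrt d$ (Dumitriu and Edelman, 2002). In this basis let $x^\circ=(1,\tau,\dots,\tau^{d-1})$ and $v=Hx^\circ-e_1$. With $b_0=1$ and $b_d=0$,

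$$v_k=-\tau^{k-1}\big[(b_{k-1}-1)+\tau a_k+\tau^2(b_k-1)\big].$$

Since $\mathbb E(b_k-1)^2\le\mathbb E(b_k^2-1)^2\le2/d+k^2/d^2$, we get $\mathbb E\|v\|^2=O(m/d)$. Also $\|x^\circ\|^2\le m$ and $P(x^\circ)=\langle x^\circ,v\rangle$. Hence, with probability at least $0.9$,

$$2\lambda I\preceq H\preceq5I,\qquad \|v\|\le\theta m^{-3/2},\qquad |P(x^\circ)|\le\theta/m.\tag{11}$$

*Step 2: the hard problem.* Let $P_0(x)=P(x)-\lambda\|x\|^2+2/m$ and $a=3/m$. Define

$$F(x)=\psi(P_0(x))+\lambda\|x\|^2,\qquad
\psi(y)=\begin{cases}y,&y\le a,\\ 2\sqrt{ay}-a,&y>a.\end{cases}$$

Under (11), we have $H-\lambda I\succeq\lambda I$, and so

$$\min P_0\ge P_0(x^\circ)-\frac{\|v-\lambda x^\circ\|^2}\lambda\ge\frac{2-\theta-\frac14-1}m>0 .$$

Thus $\sqrt{P_0}$ is convex. The function $s\mapsto\psi(s^2)$ is convex and increasing for $s\ge0$, so $\psi(P_0)$ is convex. It is 10-smooth, because $\psi'\le1$ and $\psi$ is concave. Since $\|\nabla P_0\|^2\le20P_0$, its squared gradient norm is at most $60/m$.

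By Section 2, $F$ is standard with strong convexity $1/(2m^2)$ and with $480/m$ in place of $G^2$. Its condition number is at most $20m^2+1\le\kappa$. At accuracy $\theta/(10m)$, its ratio $G^2/(\mu\epsilon)$ is $9600m^2/\theta\le N$.

After rescaling arguments and values, we may therefore assume that the method has expected error at most $\theta/(10m)$ on $F$ whenever (11) holds. By Markov's inequality, with overall probability at least $0.72$, (11) holds, at most $10B$ bits are sent, and the output $\hat x$ has error at most $\theta/m$.

On this event, $\psi(y)\le y$ gives $F(\hat x)\le F(x^\circ)+\theta/m\le(2+2\theta)/m<a$. So $P_0(\hat x)\le a$, which means $F(\hat x)=P(\hat x)+2/m$. Consequently,

$$P(\hat x)\le2\theta/m,\qquad \|\hat x\|^2\le12m.\tag{12}$$

*Step 3: the queries define a triangular contraction.* Fix the seed, and let $W$ have its unconditioned law. Apply Gram–Schmidt to $e_1,u_1,\dots,u_n,\hat x$, using a fixed rule to supply a new direction when a vector is dependent on the previous ones. Call the result $Q=[q_1,\dots,q_{n+2}]$.

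A reply at $u$ is a function of $u$ and $Wu$. Hence $q_k$ is determined by $Wq_1,\dots,Wq_{k-1}$. Given these vectors, the block of $W$ on the orthogonal complement of $q_1,\dots,q_{k-1}$ keeps its Gaussian law. This follows by induction from rotation invariance and independence of the entries, as in Simchowitz et al. (2018).

Let $\Pi_k$ project onto the orthogonal complement of $q_1,\dots,q_k$. Conditionally on the past,

$$q_k^\top Wq_k\sim\mathcal N(0,2/d),\qquad y_k:=\Pi_kWq_k\sim\mathcal N(0,\Pi_k/d).$$

Put $Y=[y_1,\dots,y_{n+2}]$ and $R=Q^\top Y$. Then $R$ is strictly lower triangular and $Q^\top WQ=R+R^\top+D$, where $D$ is diagonal and $\mathbb E\|D\|_F^2=2(n+2)/d$.

Let $\Gamma$ be an independent upper triangular matrix, including its diagonal, with independent $\mathcal N(0,1/d)$ entries. Then $Y+Q\Gamma$ has independent $\mathcal N(0,1/d)$ entries. A $k\times l$ standard Gaussian matrix has expected norm at most $\sqrt k+\sqrt l$, and its norm exceeds this value by $s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). Jensen's inequality then also gives $\mathbb E\|\Gamma\|\le2\sqrt{(n+2)/d}$.

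It follows that, for some $\sigma=O(\sqrt{n/d})$, with probability at least $0.9$ we have $\|R\|\le1+\sigma$ and $\|D\|\le\sigma$. On this event, $A=R/(1+\sigma)$ satisfies

$$\|A\|\le1,\qquad \|Q^\top WQ-A-A^\top\|\le3\sigma.\tag{13}$$

Our assumption on $d$ ensures that $36\sigma m\le\theta/m$.

*Step 4: few bits force a small Frobenius norm.* There are at most $3^{10B+n}$ sequences of $n$ strings with total length at most $10B$. Given the seed, each sequence determines $q_1,\dots,q_{n+1}$. For any one fixed sequence,

$$d\sum_{l<k\le n+1}(q_k^\top Wq_l)^2$$

is chi-squared with $\binom{n+1}2$ degrees of freedom. We use $\Pr(\chi_k^2>s)\le2^{k/2}e^{-s/4}$ and a union bound. With probability at least $0.9$, these quantities are $O(B+n^2)$ for all the sequences at once.

The last row of $A$ has norm at most 1 under (13). So when these events hold and at most $10B$ bits are sent,

$$\|A\|_F^2=O(B/d+1).\tag{14}$$

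*Step 5: conclusion.* With probability at least $0.52$, (12), (13) and (14) hold together. Let $x=Q^\top\hat x$ and $\ell=jm$. By (12) and (13), the left side of (10) is at most $3\theta/m$.

Suppose that $\|A\|_F^2\le\ell/44$. Lemma 8 and $\ell!\ge(\ell/e)^\ell$ give

$$|x^\top A^\ell e_1|\le\sqrt{12m}\;4^{-\ell}\le\tau^\ell/2 .$$

Since $\tau^m\ge1/4$ and $1-\tau^2\ge1/m$, the right side of (10) is then at least $16^{-j}/(4m)=4\theta/m$. This is a contradiction.

Therefore $jm/44<\|A\|_F^2=O(B/d+1)$. Since $m$ is large, $B\ge c\,djm$, which proves the theorem. ∎

Taking $n=O(N)$, Corollary 7 and Theorem 9 match up to absolute constants for all $\kappa,N\ge C$ and $d\ge CN^3$. Any fixed polynomial increase in the number of gradients leaves the order of the broadcast cost unchanged, once the dimension is correspondingly large.

## 6 Conclusion

QELD keeps the optimal gradient complexity of Epoch-SGD while broadcasting order $d\sqrt\kappa\,\ln(1+\sqrt{N/\kappa})$ bits in expectation. In high dimension, no broadcast method does better by more than a constant factor. The lower bound does not cover low dimensions or workers that optimize locally. The constants in the upper bound are large, and we have not evaluated the method experimentally.
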